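\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}

\title{Nearly sharp evaluation complexity bounds for strong third-order
minimizers without third derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many exact evaluations of a nonconvex function of $n$ variables,
its gradient and its Hessian are needed to compute a strong
$\eps$-approximate third-order minimizer. The problem is unconstrained and the
first three derivatives are Lipschitz continuous. Finite differences give the
bound $O(n\eps^{-4})$. We show that a randomized algorithm which chooses its
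optimality radius, as the definition permits, needs only $n^{8/11}\eps^{-4}$
evaluations up to logarithmic factors. Up to such factors, no algorithm does
better once $n$ exceeds a multiple of $\log^2(1/\eps)$. In the same range of
$n$, deterministic algorithms need a multiple of $n\eps^{-4}$ evaluations. We
also determine the complexity for a prescribed radius $\delta\le\eps$, up to
logarithmic factors, when $n$ exceeds a multiple of $\log^2(1/\delta)$.
Finally, we show that a free radius brings no comparable saving at any even
order $q\geq4$ when derivatives up to order $q-1$ are available. Only
evaluations are counted, and not the cost of subproblems.
\end{abstract}

\section{Introduction}

The evaluation complexity of finding first-order points of smooth nonconvex
functions is well understood. With $p$ derivatives,
$O(\eps^{-(p+1)/p})$ evaluations suffice \cite{Birg17}, and no algorithm does
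better in high dimension \cite{Carm20}. Cartis, Gould and Toint
\cite{CGT18a,CGT18b} extended the upper bounds to any optimality order
$q\leq p$. They measure optimality by the largest decrease of the Taylor
polynomial of degree $q$ in a ball, whose radius $\delta$ is chosen by the
algorithm. For the strong form of this condition \cite{CGT18a,CGT20}, the
known bound for $p=q$ is $O(\eps^{-(q+1)})$, whatever the dimension $n$.

This theory assumes that the derivative of order $q$ can be evaluated. For
$q=2$ the assumption costs little, because randomized gradient methods find
second-order points with only a polylogarithmic dependence on $n$
\cite{Jin17}. For $q=3$ it matters more, since Hessians are often available
when third derivatives are not. One may estimate the missing tensor from $n+1$
Hessians at every iteration, which gives $O(n\eps^{-4})$ evaluations. More
economical approximations of high derivatives are analyzed in
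\cite{CJW25,DG25,Kabg26}, but for first- or second-order points only. The
third-order method of Anandkumar and Ge \cite{AG16} uses the third derivative,
and they leave the best dependence on $n$ open.

Our starting point is a footnote of \cite{CGT18b}, which suggests that a small
radius might make the optimality measure easier to compute. We examine this
idea for the number of evaluations. A smaller radius turns out to reduce the
amount of third-order information needed, while increasing the required
first-order accuracy.

\medskip\noindent{\bf Contributions.}
We consider unconstrained problems whose derivatives of orders $1$ to $q$ are
Lipschitz continuous, and evaluations which return the exact derivatives of
orders $0$ to $q-1$. For small $\eps$, we obtain the following worst-case
complexities over all algorithms. The notation $\widetilde\Theta$ hides powers
of $\log(n/\eps)$, or of $\log(n/\delta)$ in the second line.
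\begin{center}
\begin{tabular}{llll}
\hline
order & radius & algorithms & evaluations\\ \hline
$q=3$ & free & randomized & $\widetilde\Theta(n^{8/11}\eps^{-4})$\\
$q=3$ & $\delta=\theta\eps$, $0<\theta\le1$ & randomized
      & $\widetilde\Theta\big((\theta^{-8/3}+n\theta)\,\eps^{-4}\big)$\\
$q\ge4$ even & free & randomized & $\widetilde\Theta(n\,\eps^{-(q+1)})$\\
$q=3$, or $q\geq4$ even & free & deterministic & $\Theta(n\,\eps^{-(q+1)})$\\
\hline
\end{tabular}
\end{center}
The upper bounds hold for every $n$. The lower bounds require
$n\geq C\log^2(1/\eps)$, or $n\geq C\log^2(1/\delta)$ in the second line. In
particular, for fixed $\eps$ and large $n$, a strong third-order minimizer can
be found with far fewer Hessians than are needed to form one third-derivative
tensor. Odd orders $q\geq5$ are not settled here.

Our lower bounds combine hidden directions, as in \cite{Carm20}, with the
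spiked tensor model of \cite{RM14}. Random tensors have recently been used to
conceal polynomial terms in other lower bounds \cite{Zhan26,Super26}. Adaptive
queries to spiked matrices are studied in \cite{KW23,SER18}, and adaptive
tensor--vector contractions in \cite{TPCA27}. A Hessian reveals whole matrix
slices of a tensor, and Lemma~\ref{spike} gives the dependence on the signal
strength that we need for such queries. Our recursive construction is in the
tradition of Whitney \cite{Whit35}. Zhou, Liu and Suzuki \cite{ZLS26} use a
different one to bound the cost of first-order points in fixed dimension.

Section~\ref{s-alg} states the problem and the algorithm, and
Section~\ref{s-upper} proves the upper bound. The lower bounds are the subject
of Section~\ref{s-lower}, and Section~\ref{s-concl} lists open questions.
Three technical proofs are given in the appendix.

\medskip\noindent{\bf Notation.}
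The norm $\|\cdot\|$ is Euclidean for vectors. For a tensor $S$, it is the
maximum of $|S[v_1,\ldots,v_j]|$ over unit vectors, and $\|\cdot\|_F$ is the
Frobenius norm. If $S$ is symmetric of order three, its \emph{slice} $S[v]$ is
the matrix $S[v,\cdot,\cdot]$. The letters $c$ and $C$ denote positive
constants which depend only on $q$ and may change from line to line. Numbered
constants are fixed.

\section{Strong high-order minimizers and a randomized algorithm}\label{s-alg}

Let $q\geq3$. Let $\calC_q(n)$ be the set of $q$ times continuously
differentiable $f:\R^n\to\R$ such that
\begin{equation}\label{class}
f(0)-\inf f\le1
\quad\mbox{and}\quad
\|\nabla^jf(x)-\nabla^jf(y)\|\le\|x-y\|\quad(x,y\in\R^n,\ 1\le j\le q).
\end{equation}
The optimality measure of \cite{CGT18a,CGT18b} is
\[
\phi_{f,j}^\delta(x)
=\max_{\|d\|\le\delta}\Big(-\sum_{i=1}^j\frac1{i!}\nabla^if(x)[d]^i\Big).
\]
As in \cite{CGT20}, $x$ is a \emph{strong $\eps$-approximate $q$-th-order
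minimizer} if, for each $j\le q$, there is a $\delta_j\in(0,1]$ with
$\phi_{f,j}^{\delta_j}(x)\le\eps\delta_j^j/j!$. We call $\delta=\delta_q$ its
radius, so that the last of these conditions reads
\begin{equation}\label{strong}
\phi_{f,q}^\delta(x)\le\eps\,\frac{\delta^q}{q!}.
\end{equation}
If $\delta\le\eps\le1$, then \eqref{strong} implies the other conditions with
$\delta_j=\delta$, because
\[
\phi_{f,j}^\delta(x)\le\eps\frac{\delta^q}{q!}+\sum_{i=j+1}^q\frac{\delta^i}{i!}
\le\eps\frac{\delta^j}{j!}\Big(\frac{j!}{q!}+\sum_{i>j}\frac{j!}{i!}\Big)
\le\eps\frac{\delta^j}{j!}\qquad(j<q).
\]
We may therefore work with \eqref{strong} throughout. The weaker condition of
\cite{CGT18b} has a right-hand side of at least $\eps\delta$. It holds whenever
$\|\nabla f(x)\|\le\eps/2$ and $\delta\le\eps/2$, which is why we use the
strong one.

An \emph{evaluation} returns the derivatives of $f$ of orders $0$ to $q-1$ at
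one point. An algorithm may choose each point, and its output, as any
measurable function of the previous answers and of a random seed. Let
$\calN_q(n,\eps)$ be the least $M$ such that some algorithm, using at most $M$
evaluations, returns a strong $\eps$-approximate $q$-th-order minimizer of
every $f\in\calC_q(n)$ with probability at least $2/3$. We write
$\calN_q(n,\eps,\delta)$ when the radius is prescribed, and
$\calN_q^{\rm det}(n,\eps)$ when the algorithm is deterministic. The benchmark
is given by finite differences.

\begin{lemma}\label{fd}
If $0<\delta\le\eps\le1$, a deterministic algorithm finds a point satisfying
\eqref{strong} with at most $Cn/(\eps\delta^q)$ evaluations.
\end{lemma}

\begin{proof}
Let $\tau=\eps\delta^q/q!$. Differences with a small enough step give, from
$n+1$ evaluations, a polynomial within $\tau/8$ of the Taylor polynomial of
degree $q$ on the ball of radius $\delta$, with the same constant term. If its
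largest decrease in the ball is at most $7\tau/8$, then \eqref{strong} holds.
Otherwise move to its minimizer. The Taylor remainder is at most
$\delta^{q+1}/(q+1)!\le\tau/4$, so $f$ decreases by at least $\tau/2$. This
happens at most $2/\tau$ times.
\end{proof}

Until the end of Section~\ref{s-upper}, we take $q=3$ and $f\in\calC_3(n)$.
Given $y$ and $s>0$ such that $H=\nabla^2f(y)\succeq-s^2I$, the \emph{scaling
at $(y,s)$} consists of
\[
B=s^2(H+2s^2I)^{-1/2},\qquad \gamma=s^{-4}B\nabla f(y),\qquad
S[u,v,w]=s^{-4}\nabla^3f(y)[Bu,Bv,Bw].
\]
Since $\|B\|\le s$ and $BHB\preceq s^4I$, Taylor's theorem gives
\begin{equation}\label{taylor}
f(y+Bu)-f(y)\le s^4\Big(\gamma^Tu+\tfrac12\|u\|^2+\tfrac16S[u]^3
+\tfrac1{24}\|u\|^4\Big)
\end{equation}
and, for $t>0$,
\begin{equation}\label{slice}
\Big\|\frac1{ts^4}B\big(\nabla^2f(y+tBv)-H\big)B-S[v]\Big\|\le\tfrac12t\|v\|^2.
\end{equation}
One more evaluation thus gives any slice of $S$ with an error at most $1/2$.

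\begin{lemma}\label{cubic}
Suppose that $\|\gamma\|\le1$, $\lambda\ge6$ and $|S[u,v,w]|\ge3\lambda$ for
unit vectors $u,v,w$. Then $f\le f(y)-(\lambda s)^4/20$ at one of the eight
points $y+\frac\lambda3B(\pm u\pm v\pm w)$.
\end{lemma}

\begin{proof}
The sum of the eight numbers $S[\pm u\pm v\pm w]^3$, each multiplied by the
product of its three signs, is $48S[u,v,w]$. Since the cubic is odd, one of
them is at most $-18\lambda$. For this choice, the bracket in \eqref{taylor}
is at most $\lambda+\lambda^2/2-\lambda^4/9+\lambda^4/24\le-\lambda^4/20$.
\end{proof}

For a unit vector $v$ and $\lambda\geq6$, the \emph{probe} $(v,\lambda)$
approximates $S[v]$ within $1/2$ by \eqref{slice} and takes a unit eigenvector
$w$ for an eigenvalue of largest modulus. It then evaluates $f$ at the eight
points of Lemma~\ref{cubic} for the triple $(v,w,w)$. It \emph{succeeds} if
one of them improves on $f(y)$ by at least $(\lambda s)^4/20$. Since
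$|S[v,w,w]|\geq\|S[v]\|-1$,
\begin{equation}\label{probe}
\mbox{the probe $(v,\lambda)$ succeeds if $\|\gamma\|\le1$ and
$\|S[v]\|\ge3\lambda+1$.}
\end{equation}
We also need a way of making the gradient very small. The next lemma is proved
in the appendix.

\begin{lemma}\label{second}
Given $x$ and $r\in(0,1]$, at most $C\log(2/r)$ evaluations suffice to find
either a point $x^+$ with $f(x^+)\le f(x)-cr^4$, or a point $y$ with
\begin{equation}\label{ypoint}
f(y)\le f(x)+\tfrac14r^4,\qquad\|\nabla f(y)\|\le r^3,\qquad
\nabla^2f(y)\succeq-r^2I.
\end{equation}
\end{lemma}

\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 2.1: strong third-order minimizers from Hessians}
\begin{description}
\item[Step 0: Initialization.] The data are $\eps\in(0,\frac12]$ and
$\delta=\theta\eps$, with $0<\theta\le\theta_0=480^{-2}$. Set $x=0$,
$r=(\eps\delta^2/24)^{1/3}$, $\nu=\lceil C_1\log(1/\delta)\rceil$ and
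$\Sigma=\{2^j\eps:0\le j\le\lceil\log_2(1/\eps)\rceil\}$.

\item[Step 1: Low-order progress.] Apply Lemma~\ref{second} at $x$. If it
returns $x^+$, set $x=x^+$ and repeat this step. Otherwise it returns $y$. For
$\sigma\in\Sigma$, let $S_\sigma$ be the tensor of the scaling at
$(y,\sqrt{\sigma\delta})$, and let $K_\sigma=\sqrt{\sigma/\delta}$.

\item[Step 2: Cheap probes.] For each $\sigma\in\Sigma$, perform $\nu$ probes
$(v,6)$ in the corresponding scaling, with independent uniformly distributed
unit vectors $v$. If one succeeds, let $x$ be its best point and go to Step~1.

\item[Step 3: Expensive probes.] For each $\sigma\in\Sigma$, draw
$k=\lceil C_1(n/K_\sigma^2+\nu)\rceil$ independent standard Gaussian vectors
$g_i$ and compute matrices $M_i$ with $\|M_i-S_\sigma[g_i]\|\le\frac12$. Find
unit vectors $v,w$ maximizing $\sum_i(v^TM_iw)^2$ and perform the probe
$(v,K_\sigma/80)$. If it succeeds, let $x$ be its best point and go to Step~1.

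\item[Step 4: Termination.] Return $y$.
\end{description}}}

\medskip\noindent
Here $C_1$ is a large absolute constant. We add three remarks.
\begin{enumerate}
\item Since $\theta\le\theta_0$, we have $K_\sigma\ge480$ and
$r^2\le\eps\delta/12$. By \eqref{ypoint}, all the scalings are therefore
defined and satisfy $\|\gamma\|\le1$.
\item If typical slices of $S_\sigma$ are large, Step~2 finds a modest decrease
at little cost. If they are small, few slices are needed to locate a very large
value of $S_\sigma$, and Step~3 exploits this.
\item Random slices were used to maximize cubic forms in \cite{KN08}, and
random directions of low curvature to leave saddle points in \cite{AG16}. The
use of third-order smoothness without third derivatives in Lemma~\ref{second}
draws on \cite{Carm17,Hind18,Nest21}.
\end{enumerate}

\section{An upper bound on the number of evaluations}\label{s-upper}

We first show that a crude bound on the scaled tensors ensures optimality.

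\begin{lemma}\label{certif}
If $y$ satisfies \eqref{ypoint} and $\|S_\sigma\|\le K_\sigma/12$ for all
$\sigma\in\Sigma$, then $\phi_{f,3}^\delta(y)\le\eps\delta^3/6$.
\end{lemma}

\begin{proof}
Let $\|d\|\le\delta$ and $Q(d)=\frac12H[d]^2+\frac16\nabla^3f(y)[d]^3$. If
$H[d]^2>\delta^3$, then $Q(d)\ge0$ by \eqref{class}. Otherwise let $\sigma$ be
the least element of $\Sigma$ with $H[d]^2\le\sigma\delta^3$. In the scaling
with $s^2=\sigma\delta$, we have
$\|B^{-1}d\|^2=(H[d]^2+2s^2\|d\|^2)/s^4\le3/K_\sigma^2$. Hence
\[
|\nabla^3f(y)[d]^3|\le s^4\,\frac{K_\sigma}{12}\,\frac{3^{3/2}}{K_\sigma^3}
\le\frac{\sigma\delta^3}2.
\]
If $\sigma>\eps$, then $H[d]^2>\sigma\delta^3/2$ and again $Q(d)\ge0$. If
$\sigma=\eps$, then
$Q(d)\ge-r^2\delta^2/2-\eps\delta^3/12\ge-\eps\delta^3/8$. It remains to note
that $|\nabla f(y)^Td|\le r^3\delta=\eps\delta^3/24$.
\end{proof}

The next proof uses the matrix deviation inequality \cite{LMPV17}. If $G$ is a
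$k\times n$ standard Gaussian matrix, $g$ is a standard Gaussian vector and
$Z\subset\R^n$ is bounded, then, with probability at least $1-2e^{-\nu}$,
\begin{equation}\label{deviation}
\sup_{z\in Z}\big|\,\|Gz\|-\sqrt k\,\|z\|\,\big|
\le C\Big(\E\sup_{z\in Z}|g^Tz|+\sqrt\nu\,\sup_{z\in Z}\|z\|\Big).
\end{equation}

\begin{lemma}\label{detect}
Suppose that Step~2 is entered and that $\|S_\sigma\|>K_\sigma/12$ for some
$\sigma\in\Sigma$. Conditionally on the past, the probability that the
algorithm then returns this $y$ in Step~4 is at most $(19/20)^\nu$.
\end{lemma}

\begin{proof}
Drop the index $\sigma$ and let $a=\E\|S[g]\|$. Note that
$a\ge\sqrt{2/\pi}\,\|S\|$.

Suppose first that $a>190\sqrt n$. The map $g\mapsto\|S[g]\|$ is Lipschitz with
constant $\|S\|$, so the Gaussian Poincar\'e inequality gives
$\E\|S[g]\|^2\le(1+\pi/2)a^2$. By the Paley--Zygmund inequality,
$\|S[g]\|\ge a/2$ with probability at least $1/11$. Also $\|g\|>5\sqrt n$ with
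probability at most $1/25$. Thus $\|S[g]\|\ge19\|g\|$ with probability at least
$1/20$. By \eqref{probe}, each cheap probe succeeds with at least this
probability.

Suppose now that $a\le190\sqrt n$. Apply \eqref{deviation} to the matrix with
rows $g_i^T$ and to $Z=\{S[\cdot,v,w]:\|v\|=\|w\|=1\}$. Its right-hand side is
$C(a+\sqrt\nu\|S\|)$, which is at most $\sqrt k\,\|S\|/8$ if $C_1$ is large.
As $\|S\|\geq40$, we obtain that, for all unit $v,w$,
\[
\Big|\Big(\frac1k\sum_i(v^TM_iw)^2\Big)^{1/2}-\|S[\cdot,v,w]\|\,\Big|
\le\frac{\|S\|}8+\frac12\le\frac{\|S\|}4.
\]
The pair selected in Step~3 therefore satisfies
$\|S[v]\|\ge\|S\|/2>K/24\ge3K/80+1$, and the expensive probe succeeds by
\eqref{probe}. The exceptional probability is $2e^{-\nu}\le(19/20)^\nu$.
\end{proof}

\begin{theorem}\label{upper}
Let $n\ge1$, $\eps\in(0,\frac12]$, $\theta\in(0,1]$ and $\delta=\theta\eps$.
Then
\begin{equation}\label{upperdelta}
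\calN_3(n,\eps,\delta)\le
C\eps^{-4}\big(\theta^{-8/3}\log^2(1/\delta)+n\theta\big)
\end{equation}
and
\[
\calN_3(n,\eps)\le Cn^{8/11}\eps^{-4}\log^2(n/\eps).
\]
Moreover, $\calN_q(n,\eps)\le\calN_q^{\rm det}(n,\eps)\le Cn\eps^{-(q+1)}$ for
every $q\ge3$.
\end{theorem}

\begin{proof}
Lemma~\ref{fd} gives the last claim, and \eqref{upperdelta} for
$\theta>\theta_0$. Let $\theta\le\theta_0$ and run Algorithm~2.1, an iteration
beginning at each execution of Step~1. A successful probe improves on $f(y)$ by
at least $6^4r^4/20$, whereas $f(y)\le f(x)+r^4/4$. Every iteration but the
last thus decreases $f$ by at least $cr^4$, and there are at most
$Cr^{-4}\le C\eps^{-4}\theta^{-8/3}$ iterations. Steps~1 and~2 cost at most
$C\log^2(1/\delta)$ evaluations per iteration.

A successful expensive probe improves on $f(y)$ by at least $(\sigma/80)^4/20$,
and on $f(x)$ by at least half as much. Step~3 is therefore entered at most
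$C\eps^{-4}$ times. Each entry costs at most $C(n\theta+\log^2(1/\delta))$
evaluations, because $\sum_\sigma K_\sigma^{-2}\le2\theta$. This gives the count
in \eqref{upperdelta}.

By Lemmas~\ref{certif} and~\ref{detect}, the output violates \eqref{strong}
with probability at most $Cr^{-4}(19/20)^\nu$. This is below $1/3$ for large
$C_1$. The bound on $\calN_3(n,\eps)$ follows by taking
$\theta=\theta_0n^{-3/11}$.
\end{proof}

The maximization in Step~3 needs no evaluation, but it is a global optimization
problem, like the subproblems of \cite{CGT18b}. It can be avoided at a price.
If $\theta=c/n$ with $c$ small, only the first case in the proof of
Lemma~\ref{detect} can occur, and Step~3 may be omitted. The method then needs
nothing harder than symmetric eigendecompositions, and uses
$O(n^{8/3}\eps^{-4}\log^2(n/\eps))$ evaluations.

\section{Matching lower bounds for all algorithms}\label{s-lower}

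In this section, $q=3$ or $q\geq4$ is even. We first bound the cost of finding
one hidden direction of high-order descent. We then build functions on which
many such directions must be found in succession.

\subsection{Finding a rank-one tensor from its slices}

Let $u=(u_1,\ldots,u_q)$ consist of independent uniformly distributed unit
vectors of $\R^m$. Let $W\in(\R^m)^{\otimes q}$ have independent standard
Gaussian entries, and set
\begin{equation}\label{Y}
Z_u=u_1\otimes\cdots\otimes u_q,\qquad Y=K\sqrt m\,Z_u+W,\qquad
\Lambda=1+\log_2m.
\end{equation}
A \emph{slice query} $(v_1,\ldots,v_q)$ returns, for each $j$, the tensor of
order $q-1$ obtained by inserting $v_j$ in the $j$-th argument of $Y$.

\begin{lemma}\label{spike}
There is a $c_1>0$ with the following property. If $K\ge1$ and
$K^6\Lambda^8\le c_1m$, there is an integer $k$ with
$c_1m/(K\Lambda)^2\le k\le m$ such that, for every randomized algorithm making
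$k$ adaptive slice queries, all the queries satisfy
$|u_j^Tv_j|\le\|v_j\|/\Lambda$ for all $j$, with probability at least $9/10$.
\end{lemma}

The proof uses a second moment, as in \cite{MRZ15}, of a likelihood ratio which
is truncated in the spirit of \cite{SER18}. The key point is that the overlap
of two candidate signals inside the queried subspaces is controlled by their
full overlap, whose law does not depend on the algorithm.

\begin{proof}
Let $\eta=c_2/(K\Lambda)^2$, with $c_2\le1$ chosen below, and let
$k=\lfloor\eta m/(20q)\rfloor$. We may fix the seed. We may also assume that,
for each $j$, the vectors $v_{j,1},\ldots,v_{j,k}$ queried in position $j$ are
orthonormal, since orthogonalizing them and replacing dependent ones loses no
information. Let $\Pi_{j,t}$ be the projection onto the span of the first $t$
of them, and let $\Pi_j=\Pi_{j,k}$. The first $t$ answers amount to $P_tY$,
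where
\[
P_t=I-(I-\Pi_{1,t})\otimes\cdots\otimes(I-\Pi_{q,t}).
\]
Given $u$ and the past, $(P_t-P_{t-1})Y$ is a standard Gaussian vector in the
range of $P_t-P_{t-1}$, shifted by $K\sqrt m(P_t-P_{t-1})Z_u$. Let $\tau(u)$ be
the largest $t\le k$ with $\max_j\|\Pi_{j,t}u_j\|^2\le\eta$. It suffices to
show that $\tau(u)<k$ with probability at most $1/10$.

\emph{Truncation.} Given $u$, the event $t\le\tau(u)$ is determined before the
$t$-th answer. Consider the model in which the shift is suppressed for
$t>\tau(u)$. The event $\tau(u)<k$ has the same probability in this model as in
the original one. Let $\E_0$ denote expectation when $Y=W$. With respect to
this law, the answers in the truncated model have density
\[
L_u=\exp\Big(K\sqrt m\,\langle P_{\tau(u)}Z_u,Y\rangle
-\tfrac12K^2m\|P_{\tau(u)}Z_u\|_F^2\Big).
\]
For a second tuple $u'$, put $t=\min(\tau(u),\tau(u'))$ and
\[
r_j=u_j^Tu_j',\qquad s_j=u_j^T\Pi_{j,t}u_j',\qquad
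r=\max_j|r_j|,\qquad s=\max_j|s_j|\le\eta.
\]
Put also $X=K^2m\langle P_tZ_u,Z_{u'}\rangle$. Then
\begin{equation}\label{X}
|X|=K^2m\Big|\prod_jr_j-\prod_j(r_j-s_j)\Big|\le CK^2m\,s\,(r+s)^2.
\end{equation}
Define a measure $\mu$ on $(u,u',Y)$ by
$\int h\,d\mu=\E_0\iint hL_uL_{u'}\,du\,du'$, where $du$ is the uniform law.
Now $L_uL_{u'}e^{-X}$ is the density of the model in which both truncated
shifts are added. Hence
\begin{equation}\label{tilt}
e^{-X}\mu\ \mbox{ is a probability measure under which $u,u'$ are independent
and uniform.}
\end{equation}
In particular $\mu$ is finite, since $X$ is bounded. We write $\|\cdot\|_a$ for
the norm of $L^a(\mu)$.

\emph{A maximal inequality.} We claim that, for even $a\geq2$,
\begin{equation}\label{maximal}
\|s_j\|_a\le\Lambda\,\|u_j^T\Pi_ju_j'\|_a\le\Lambda\,\|r_j\|_a.
\end{equation}
Fix $Y$ and let $T=\int L_u\,u_j^{\otimes a}\,du$. For every orthogonal
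projection $\Pi$,
\[
\iint(u_j^T\Pi u_j')^aL_uL_{u'}\,du\,du'=\|\Pi^{\otimes a}T\|_F^2,
\]
which gives the second inequality. For the first we use the dyadic device of
Rademacher and Menshov. For an interval $A\subseteq\{1,\ldots,k\}$, let $\Pi_A$
project onto the span of the $v_{j,i}$ with $i\in A$. As $A$ ranges over the
dyadic intervals of one length, the projections $\Pi_A^{\otimes a}$ are
mutually orthogonal and their sum is at most $\Pi_j^{\otimes a}$. Hence
$\|\max_A|u_j^T\Pi_Au_j'|\,\|_a\le\|u_j^T\Pi_ju_j'\|_a$. Every
$\{1,\ldots,t\}$ is a disjoint union of dyadic intervals of distinct lengths,
and there are at most $\Lambda$ lengths. This proves \eqref{maximal}.

\emph{Moments of the overlaps.} Let $a\in\{2,8\}$. By \eqref{maximal},
$\int s^a\,d\mu\le q\Lambda^a\int r^a\,d\mu$. The set where $s>q\Lambda r$
therefore carries at most a third of $\int r^a\,d\mu$. Outside this set,
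\eqref{X} and $s\le\eta$ give $X\le mr^2/4$ if $c_2$ is small. For independent
uniform vectors, $|r_j|>\xi$ with probability at most $2e^{-m\xi^2/2}$. By
\eqref{tilt}, the rest of the integral is thus at most $Cm^{-a/2}$. We conclude
that
\begin{equation}\label{moments}
\|r\|_a\le Cm^{-1/2}\quad\mbox{and}\quad\|s\|_a\le C\Lambda m^{-1/2}.
\end{equation}

\emph{Conclusion.} Define
\[
\bar L=\int L_u\,du,\qquad M_j=\int L_u\,u_ju_j^T\,du,\qquad
D_j=\E_0\Big\|M_j-\frac{\bar L}mI\Big\|_F^2
=\int r_j^2\,d\mu-\frac{\E_0\bar L^2}m,
\]
and let $D=\sum_jD_j$. As $\E_0\bar L=1$ and $D_j\ge0$, \eqref{moments} gives
$1\le\E_0\bar L^2\le C$. By \eqref{tilt}, $\int r_j^2e^{-X}d\mu=1/m$. Using
\eqref{X}, H\"older's inequality and \eqref{moments}, we get
\[
D_j\le\int r_j^2(1-e^{-X})\,d\mu\le\int r^2|X|\,d\mu
\le CK^2m\,\|s\|_2\,\|r\|_8^2\,\|r+s\|_8^2
\le\frac{CK^2\Lambda^2}m\|s\|_2.
\]
The first inequality in \eqref{maximal} gives
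$\|s\|_2^2\le\Lambda^2\sum_j\E_0\|\Pi_jM_j\Pi_j\|_F^2\le C\Lambda^2(k/m^2+D)$.
Hence
\[
D\le\frac{CK^2\Lambda^3}m\Big(\frac k{m^2}+D\Big)^{1/2}
\le\frac12\Big(\frac k{m^2}+D\Big)+\frac{CK^4\Lambda^6}{m^2}.
\]
If $c_1$ is small, the assumption on $K$ now yields $D\le2k/m^2$. In the
truncated model, the expectation of $\sum_j\|\Pi_ju_j\|^2$ is therefore
\[
\sum_j\E_0\,{\rm tr}(\Pi_jM_j)\le\frac{qk}m+\sum_j\sqrt{kD_j}
\le\frac{2qk}m\le\frac\eta{10},
\]
and Markov's inequality completes the proof.
\end{proof}

\subsection{Objective functions built on a binary tree}

Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$
and to $1$ on $[1,\infty)$. Write $\langle z\rangle=(1+\|z\|^2)^{1/2}$.
Consider a complete binary tree with $N=2^J\geq4$ leaves, numbered from left to
right. For $1\le i<N$, \emph{node} $i$ is the lowest common ancestor of leaves
$i$ and $i+1$, and $\ell(i)\in\{1,\ldots,J\}$ is its height. Each internal
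vertex receives exactly one number.

The variables are $x=(y,z_1,\ldots,z_J)$, with
$y=(y_1,\ldots,y_q)\in(\R^m)^q$ and $z_\ell\in\R^{n_0}$, where
$n_0=\lceil8\log(100N^2m)\rceil$. Node $i$ carries a unit vector
$w_i\in\R^{n_0}$ and the quantity
\[
s_i(x)=w_i^Tz_{\ell(i)}-\tfrac12\langle z_{\ell(i)}\rangle.
\]
With $R_\ell=2^{\ell/(q+1)}$, define for $\ell\ge1$
\[
\alpha_\ell(s)=\psi(2-s/R_\ell),\qquad\beta_\ell(s)=\psi(s/R_\ell-2),\qquad
\Gamma_\ell(s)=4\int_{-\infty}^s[\psi(t)-\psi(t-4R_\ell)]\,dt,
\]
and let $\Gamma_0(s)=4\int_{-\infty}^s[\psi(t+3)-\psi(t-2)]\,dt$. The functions
$\Gamma_\ell$ and $\Gamma_0$ are nondecreasing, with slope $4$ on $[1,4R_\ell]$
and on $[-2,2]$ respectively.

Leaf $N$ carries the function $\Psi_N=0$, and leaf $i<N$ carries
\[
\Psi_i(x)=-2\cdot4^q-A_i(y)-\Omega_i(y)\,\Gamma_0(s_i),
\]
where $A_i$ and $\Omega_i\in[0,1]$ are specified below. Set $V_0=4^{q+1}+20$
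and $V_\ell=2V_{\ell-1}+16R_\ell$, so that $V_\ell\le C2^\ell$. If node $i$ has
height $\ell$, and its left and right children carry $\Phi_i^-$ and $\Phi_i^+$,
then it carries
\begin{equation}\label{node}
\Phi_i=\alpha_\ell(s_i)\,(\Phi_i^-+V_{\ell-1})-V_{\ell-1}
+\beta_\ell(s_i)\,\Phi_i^+-\Gamma_\ell(s_i).
\end{equation}
Note that $\alpha_\ell\beta_\ell=0$. If $|A_i|\le2\cdot4^q$ for all $i$, it
follows by induction that functions at height $\ell$ take values in
$[-V_\ell,0]$. Finally,
\[
F(x)=\Phi_{\rm root}(x)+\sum_{\ell=1}^J(\langle z_\ell\rangle-1)+U(\|y\|).
\]

We use two versions of $F$. In an \emph{open tree}, $A_i=0$, $\Omega_i=1$ and
$U=0$. In a \emph{locked tree}, leaf $i<N$ has a tensor
$Y_i=K\sqrt m\,Z_{u^i}+W_i$ as in \eqref{Y}. We then put
$\pi_i(y)=Z_{u^i}[y_1,\ldots,y_q]$ and
\[
A_i(y)=\psi(4-\|y\|)\frac{Y_i[y_1,\ldots,y_q]}{K\sqrt m},\qquad
\Omega_i(y)=\psi(4-\|y\|)\,\psi\Big(\frac{2\pi_i(y)}b-1\Big),
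\]
where $b>0$ is a small constant depending on $q$. The noise level is
$\omega=\max_i\|W_i\|/(K\sqrt m)$, and is zero for an open tree. With
$\bar q=\max(q,4)$, we take for $U$ in a locked tree a $C^\infty$ function such
that
\begin{itemize}
\item $U(t)=bt^{\bar q}$ on $[0,1]$ and $U'(t)\ge\bar qbt^{\bar q-1}$ on
$[1,3]$;
\item on $[3,\infty)$, $U'$ is a constant, depending only on $q$, which is at
least $1+\sup\|\nabla_y\Psi_i\|$ whenever $\omega\le1$.
\end{itemize}
The regularity of $F$ is established in the appendix.

\begin{lemma}\label{smooth}
There is a $\kappa\ge1$, depending only on $q$, such that, if $\omega\le1$,
then $F(0)-\inf F\le\kappa N$ and $\|\nabla^jF\|\le\kappa N^{1-j/(q+1)}$ for
$2\le j\le q+1$.
\end{lemma}

We next verify that there is no approximate minimizer with $s_{N-1}<0$.

\begin{lemma}\label{descent}
If $b$ is small enough, there are $\delta_0,c_3>0$, depending only on $q$, such
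that the following holds when $s_{N-1}(x)<0$ and $0<\delta\le\delta_0$. For an
open tree, $\phi_{F,q}^\delta(x)\ge c_3\delta$. For a locked tree,
$\phi_{F,q}^\delta(x)\ge c_3\delta^q$, provided that
\begin{equation}\label{noise}
\omega\le\tfrac14b\sqrt\delta\ \mbox{ if }q=3,\qquad
\omega\le\tfrac14b\ \mbox{ if $q$ is even.}
\end{equation}
\end{lemma}

\begin{proof}
The Taylor remainder is at most $\kappa\delta^{q+1}$. It is therefore enough to
find a step of norm at most $\delta\le\frac12$ which decreases $F$ by $c\delta$
or $c\delta^q$ respectively.

The function $\Phi_i$ depends on $z_{\ell(i)}$ only through $s_i$. Each term of
\eqref{node} is nonincreasing in $s_i$: indeed $\Phi_i^-+V_{\ell-1}$ is
nonnegative and involves $s_i$ only through $\Psi_i$, while $\Phi_i^+$ is
nonpositive and does not involve $s_i$. A \emph{push} at node $i$ adds
$\delta w_i$ to $z_{\ell(i)}$. It increases $s_i$ by an amount in
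$[\delta/2,3\delta/2]$, and $\langle z_{\ell(i)}\rangle$ by at most $\delta$.

Walk down from the root, going left at node $i$ if $s_i\le1$, going right if
$s_i\ge3R_{\ell(i)}$, and stopping otherwise. The function carried by each
visited vertex enters $F(x)$ with coefficient one. If the walk stops at a node,
a push there increases $\Gamma_{\ell(i)}(s_i)$ by at least $2\delta$, and so
decreases $F$ by at least $\delta$. Otherwise the walk reaches a leaf $i$. We
have $i<N$, because leaf $N$ is the right child of node $N-1$.

Suppose first that $\Omega_i(y)=1$, which covers open trees. The walk went left
at node $i$, so $s_i\le1$. If $s_i\ge-2$, a push at node $i$ increases
$\Gamma_0(s_i)$ by at least $2\delta$ and decreases $F$ by at least $\delta$.
If $s_i<-2$, then $\|z_{\ell(i)}\|>1$, and we move $z_{\ell(i)}$ towards the
origin by $\delta$. This does not decrease $s_i$, which is concave and equals
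$-\frac12$ at the origin. It decreases $\langle z_{\ell(i)}\rangle$, and hence
$F$, by at least $\delta/3$.

Suppose now that $\Omega_i(y)<1$. We vary $y$ only, so that $F$ equals
$P(y)=U(\|y\|)-A_i(y)-\Gamma_0(s_i)\Omega_i(y)$ up to a constant. Write
$\pi=\pi_i$, $u=u^i$ and $E(y)=W_i[y_1,\ldots,y_q]/(K\sqrt m)$. In a fixed
neighbourhood of the origin, $P=b\|y\|^{\bar q}-E-\pi$. Let $\rho=\sqrt\delta$
if $q=3$ and $\rho=\delta$ otherwise. Then $\rho^{\bar q-2}=\delta^{q-2}$, and
\eqref{noise} reads $\omega\le b\rho^{\bar q-q}/4$.

\emph{Case $\|y\|\le\rho$.} Average over the steps
$d=\delta q^{-1/2}(\pm u_1,\ldots,\pm u_q)$ with an even number of minus signs.
The product of any nonempty proper subset of the signs has mean zero. Hence $d$
has mean zero and $\pi(y+d)-\pi(y)$ has mean $q^{-q/2}\delta^q$. On the ball of
radius $2\rho$, the Hessian of $b\|y\|^{\bar q}-E$ has norm at most
$Cb\delta^{q-2}$, with $C$ independent of $b$. The mean of $P(y+d)-P(y)$ is
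thus at most $(Cb-q^{-q/2})\delta^q$, which suffices for small $b$.

\emph{Case $\|y\|>\rho$.} Let $t=\min(1,\|y\|)$. We claim that
\begin{equation}\label{grad}
\|\nabla P(y)\|\ge bt^{\bar q-1}.
\end{equation}
If $\|y\|\ge3$, this follows from the choice of $U$. If $\|y\|<3$, then
$\pi(y)<b$ and
\[
\nabla P=U'(\|y\|)\frac y{\|y\|}-\nabla E-a\nabla\pi,\qquad
\|\nabla E\|\le\tfrac14qb\|y\|^{\bar q-1},
\]
where $a\ge1$, and $a=1$ if $\pi\le b/2$. Recall that $y^T\nabla\pi=q\pi$. If
$\pi\le bt^{\bar q}/2$, then
$y^T\nabla P\ge(\bar q-3q/4)b\|y\|^{\bar q}\ge b\|y\|^{\bar q}$, giving
\eqref{grad}. Otherwise the arithmetic--geometric mean inequality gives
\[
\|\nabla\pi\|\ge\pi^{(q-1)/q}\ge(b/2)^{(q-1)/q}\,t^{\bar q-1}.
\]
If $\|y\|\le1$, the other terms of $\nabla P$ have total norm at most
$2\bar qbt^{\bar q-1}$. If $1<\|y\|<3$, the component of $\nabla P$ orthogonal
to $y$ has norm at least $\|\nabla\pi\|-qb-3^{\bar q}qb$. In both cases,
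\eqref{grad} holds for small $b$.

Within distance $\delta\le t$ of $y$, we have $\|\nabla^2P\|\le Ct^{q-2}$.
Moreover $\delta t^{q-2}\le t^{\bar q-1}$, because $t\geq\rho$. A step along
$-\nabla P(y)$, whose length is a small multiple of $\delta$, therefore
decreases $P$ by at least $c\delta t^{\bar q-1}\ge c\delta^q$.
\end{proof}

In a \emph{random} tree, the $w_i$ are uniformly distributed, the $Y_i$ are
distributed as in \eqref{Y}, and all of them are independent.

\begin{lemma}\label{slow}
Let $m\geq C$, and let an algorithm return $\hat x$ after at most $M$
evaluations of $F$.
\begin{enumerate}
\item[(a)] For a random open tree, if $M\le N-2$, then $s_{N-1}(\hat x)<0$ with
probability at least $0.99$.
\item[(b)] For a random locked tree, with $K$ and $k$ as in Lemma~\ref{spike},
if $M<k(N-1)/2$, then $s_{N-1}(\hat x)<0$ with probability at least $0.79$.
\item[(c)] If the algorithm is deterministic and $M<(m-1)(N-1)$, then
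$s_{N-1}(\hat x)<0$ for some locked tree with $\omega=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat $\hat x$ as a further query, and let the algorithm query the origin
forever afterwards. Let $F^{(i)}$ be obtained from $F$ by replacing
$\alpha_\ell(s_j)$, $\beta_\ell(s_j)$ and $\Gamma_\ell(s_j)$ in \eqref{node} by
$1$, $0$ and $0$ at all nodes $j\ge i$. Then $F=F^{(i)}$ near every point where
$s_j<0$ for all $j\ge i$. The function $F^{(i)}$ involves neither the leaves
$j>i$ nor the vectors $w_j$ with $j>i$. It involves $w_i$ only in the term
$\Omega_i\Gamma_0(s_i)$.

We run a simulation in phases $i=1,\ldots,N-1$, answering from $F^{(i)}$ during
phase $i$. In each case below, a phase answers at most $m$ queries, and the
queries of phase $i$ do not depend on $w_i,\ldots,w_{N-1}$. At a fixed point,
$s_j\ge0$ has probability at most $e^{-n_0/8}$, by the standard bound on
spherical caps. Outside an event of probability $N^2me^{-n_0/8}\le0.01$, every
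query answered in phase $i$ therefore has $s_j<0$ for all $j\ge i$. The
simulated answers are then those of $F$, and $s_{N-1}<0$ at all the answered
queries. It remains to make sure that more than $M$ queries are answered.

(a) Each phase consists of one query.

(b) Phase $i$ ends after $k$ answers, or earlier if a query has $\|y\|\le4$ and
$\pi_i(y)\ge b/2$. Such a query is passed, unanswered, to the next phase. As
$\Omega_i$ vanishes near every query answered in phase $i$, these answers do
not involve $w_i$. Condition on the seed and on all the random data except
$(u^i,W_i)$. This determines the state at the beginning of phase $i$. The
derivatives of $A_i$ at $y$ of order at most $q-1$ are determined by the slice
query $(y_1,\ldots,y_q)$ to $Y_i$. Apply Lemma~\ref{spike} to the process which
continues for $k$ queries with $\Omega_i$ replaced by zero. With probability at
least $9/10$, each of these queries with $\|y\|\leq4$ has
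$\pi_i(y)\le(4/\Lambda)^q<b/2$, and the phase does not end early. By Markov's
inequality, with probability at least $4/5$, at least half of the phases answer
$k$ queries.

(c) Take $W_i=0$ and random $w_i$. In phase $i$, answer $m-1$ queries as if
$A_i=\Omega_i=0$. Then choose each $u^i_j$ orthogonal to the blocks $y_j$ of
these queries. At these queries, $\pi_i$ vanishes with its first $q-1$
derivatives, so the answers are those of $F^{(i)}$. Any outcome of the $w_i$
outside the exceptional event gives the required tree.
\end{proof}

\subsection{Slow convergence for every choice of the radius}

Lemma~\ref{descent} applies to radii that are not too large. The others are
excluded by the following function, which is constructed in the appendix.

\begin{lemma}\label{helix}
There is a $G\in\calC_q(3)$, minimized at the origin, such that
$\phi_{G,q}^\delta(\xi)\ge c\delta^{q+1}$ for all $\xi\in\R^3$ and
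$\delta\in(0,1]$.
\end{lemma}

\begin{theorem}\label{lower}
Let $q=3$, or let $q\ge4$ be even. There are $c,C>0$, depending only on $q$,
such that the following holds for $0<\eps\le c$ and $n\ge C\log^2(1/\eps)$.
\begin{enumerate}
\item[(i)] If $q=3$, then $\calN_3(n,\eps)\ge c\,n^{8/11}\eps^{-4}/\log^2n$.
\item[(ii)] If $q=3$, $\delta=\theta\eps$ with $\theta\in(0,1]$, and
$n\ge C\log^2(1/\delta)$, then
\[
\calN_3(n,\eps,\delta)\ge c\,\eps^{-4}\big(\theta^{-8/3}+n\theta/\log^2n\big).
\]
\item[(iii)] If $q$ is even, then
$\calN_q(n,\eps)\ge c\,n\eps^{-(q+1)}/\log^2n$.
\item[(iv)] $\calN_q^{\rm det}(n,\eps)\ge c\,n\eps^{-(q+1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=\lfloor n/(4q)\rfloor$. Given a small $h>0$, take a tree $F$ for which
$N$ is the largest power of two not exceeding $h^{-(q+1)}$, and set
$F_h(x)=h^{q+1}F(x/h)/(2\kappa)$. If $\omega\le1$, Lemma~\ref{smooth} shows
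that $F_h$ satisfies the Lipschitz conditions in \eqref{class} and that
$F_h(0)-\inf F_h\le\frac12$. Moreover,
\begin{equation}\label{rescale}
\phi_{F_h,q}^\delta(x)=\frac{h^{q+1}}{2\kappa}\,\phi_{F,q}^{\delta/h}(x/h).
\end{equation}
Our objective $f$ is the sum of $G$ and of one or two independent rescaled
trees, each in its own variables. If $\omega\leq1$, then $f\in\calC_q(n)$. Also,
$\phi_{f,q}^\delta$ is at least the corresponding measure of each summand. In
all the cases below, the assumption on $n$ gives $Jn_0\le n/4$, so that
$3+3n/4\le n$ variables are enough (an open tree needs no $y$). By
Lemma~\ref{helix}, \eqref{strong} forces $\delta\le C_2\eps$ for some
$C_2\ge1$. Let $C_3$ be a sufficiently large constant and let
$\theta\in(0,1]$.

\emph{An open tree excludes small radii for $q=3$.} Take
$h=C_3\theta^{2/3}\eps$. If $\delta\le\theta\eps$, then $\delta/h\le\delta_0$.
Where $s_{N-1}(x/h)<0$, Lemma~\ref{descent} and \eqref{rescale} give
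\[
\phi_{F_h,3}^\delta(x)\ge\frac{c_3h^3\delta}{2\kappa}
\ge\frac{c_3C_3^3}{2\kappa}\eps\delta^3>\frac{\eps\delta^3}6.
\]
By Lemma~\ref{slow}(a), an algorithm using at most
\begin{equation}\label{count1}
c\,\eps^{-4}\theta^{-8/3}
\end{equation}
evaluations violates \eqref{strong} for all $\delta\le\theta\eps$, with
probability at least $0.99$.

\emph{A locked tree excludes the remaining radii.} Take $h=C_3\eps$, so that
$\delta/h\le\delta_0$ whenever $\delta\le C_2\eps$. A standard net argument
gives $\|W_i\|\le C\sqrt m$ with probability at least $1-e^{-m}$. Hence
$\omega\le C/K$ with probability at least $1-Ne^{-m}\ge0.99$. For even $q$,
take $K=C_4$. For $q=3$, assume that $\theta\ge n^{-3/11}$ and take
$K=C_4\theta^{-1/2}$. If $C_4$ is large, \eqref{noise} then holds at the radius
$\delta/h$, for all $\delta>0$ in the first case and for all
$\delta\ge\theta\eps$ in the second. For such $\delta\le C_2\eps$, and where
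$s_{N-1}(x/h)<0$, we obtain
\[
\phi_{F_h,q}^\delta(x)\ge\frac{c_3C_3}{2\kappa}\eps\delta^q
>\eps\frac{\delta^q}{q!}.
\]
Since $K^6\le Cn^{9/11}$, Lemma~\ref{spike} applies for large $n$. By
Lemma~\ref{slow}(b), if an algorithm uses at most
\begin{equation}\label{count2}
\frac{c\,n\,\eps^{-(q+1)}}{K^2\log^2n}
\end{equation}
evaluations, then, with probability at least $0.78$, we have $\omega\le1$ and
the output violates \eqref{strong} for all these radii.

For (i), use both trees with $\theta=n^{-3/11}$. Conditionally on one tree, the
algorithm is an algorithm for the other. Both \eqref{count1} and \eqref{count2}
are at least $cn^{8/11}\eps^{-4}/\log^2n$. With fewer evaluations, the
probability that $f\in\calC_3(n)$ and that the output violates \eqref{strong}
for every $\delta\in(0,1]$ is at least $0.77$. The algorithm therefore fails
with probability above $1/3$ on some $f\in\calC_3(n)$.

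For (ii), use the two trees separately. The open tree alone suffices when
$\theta<n^{-3/11}$, since then $n\theta\le\theta^{-8/3}$. For (iii), use the
locked tree. For (iv), use the locked tree of Lemma~\ref{slow}(c), which
satisfies \eqref{noise} at every radius.
\end{proof}

\section{Summary and open questions}\label{s-concl}

Theorems~\ref{upper} and~\ref{lower} establish the table of the introduction
under the stated conditions on $n$. At order three, the exponent $8/11$ results
from the balance of two costs. Making the gradient negligible at the radius
$\theta\eps$ takes about $\theta^{-8/3}\eps^{-4}$ evaluations. Discovering the
cubic directions of descent which matter at this radius takes about
$n\theta\eps^{-4}$. The two are equal when $\theta=n^{-3/11}$. Both
randomization and the freedom to choose the radius are needed for the saving.

The contrast with even orders has a simple explanation. A nonzero cubic form
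always takes negative values, so a cubic perturbation large enough to conceal a
direction of descent offers some descent itself. A perturbation of even degree
$q$ can be dominated by $b\|y\|^q$, and then offers none.

Two limitations should be kept in mind. A smaller radius meets the same
definition and tolerance, but it describes $f$ on a smaller ball; a user who
needs a given radius faces the bound \eqref{upperdelta}. In addition, our count
assumes exact evaluations and ignores the work in Step~3.

Several questions remain open. We do not know whether a free radius reduces the
power of $n$ at odd orders $q\ge5$. Nor do we know the exponent at order three
when only gradients are available, or when inexpensive constraints in the sense
of \cite{CGT18b} are present. The logarithmic gaps also remain to be closed.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{AG16} A. Anandkumar and R. Ge. Efficient approaches for escaping
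higher order saddle points in non-convex optimization. COLT, 2016.
\bibitem{Birg17} E. G. Birgin, J. L. Gardenghi, J. M. Mart\'{\i}nez, S. A.
Santos and Ph. L. Toint. Worst-case evaluation complexity for unconstrained
nonlinear optimization using high-order regularized models. \emph{Math.
Program.}, 163, 2017.
\bibitem{Carm17} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. ``Convex
until proven guilty'': dimension-free acceleration of gradient descent on
non-convex functions. ICML, 2017.
\bibitem{Carm20} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds
for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
\bibitem{CGT18a} C. Cartis, N. I. M. Gould and Ph. L. Toint. Second-order
optimality and beyond: characterization and evaluation complexity in convexly
constrained nonlinear optimization. \emph{Found. Comput. Math.}, 18, 2018.
\bibitem{CGT18b} C. Cartis, N. I. M. Gould and Ph. L. Toint. Sharp worst-case
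evaluation complexity bounds for arbitrary-order nonconvex optimization with
inexpensive constraints. arXiv:1811.01220, 2018.
\bibitem{CGT20} C. Cartis, N. I. M. Gould and Ph. L. Toint. Strong evaluation
complexity bounds for arbitrary-order optimization of nonconvex nonsmooth
composite functions. arXiv:2001.10802, 2020.
\bibitem{CJW25} C. Cartis, S. Jerad and K. Welzel. On global rates for
regularization methods based on secant derivative approximations.
arXiv:2509.07580, 2025.
\bibitem{DG25} N. Doikov and G. N. Grapiglia. On the complexity of lower-order
implementations of higher-order methods. arXiv:2510.07992, 2025.
\bibitem{Hind18} O. Hinder. Cutting plane methods can be extended into
nonconvex optimization. COLT, 2018.
\bibitem{Jin17} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan.
How to escape saddle points efficiently. ICML, 2017.
\bibitem{Kabg26} A. Kabgani. Multi-rate high-order regularization with an
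order-$(p-2)$ oracle. arXiv:2611.01819, 2026.
\bibitem{KW23} P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing
for matrix recovery. arXiv:2311.17281, 2023.
\bibitem{KN08} S. Khot and A. Naor. Linear equations modulo 2 and the $L_1$
diameter of convex bodies. \emph{SIAM J. Comput.}, 38, 2008.
\bibitem{LMPV17} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool
for bounding the deviation of random matrices on geometric sets. In
\emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169,
2017.
\bibitem{MRZ15} A. Montanari, D. Reichman and O. Zeitouni. On the limitation of
spectral methods: from the Gaussian hidden clique problem to rank-one
perturbations of Gaussian tensors. NIPS, 2015.
\bibitem{RM14} A. Montanari and E. Richard. A statistical model for tensor PCA.
NIPS, 2014.
\bibitem{Nest21} Yu. Nesterov. Superfast second-order methods for unconstrained
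convex optimization. \emph{J. Optim. Theory Appl.}, 191, 2021.
\bibitem{SER18} M. Simchowitz, A. El Alaoui and B. Recht. Tight query
complexity lower bounds for PCA via finite sample deformed Wigner law. STOC,
2018.
\bibitem{Whit35} H. Whitney. A function not constant on a connected set of
critical points. \emph{Duke Math. J.}, 1, 1935.
\bibitem{Zhan26} H. Zhang, W. Wu, F. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li
and Z. Lin. Matching randomized first-order bounds for higher-order smooth
nonconvex optimization. arXiv:2610.17074, 2026.
\bibitem{ZLS26} H. Zhou, C. Liu and T. Suzuki. Gradient descent is optimal for
nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.
\bibitem{TPCA27} Optimal observation time and query complexity for spherical
tensor PCA. arXiv:2612.43030.
\bibitem{Super26} Optimal oracle complexity of superfast convex methods.
arXiv:2612.25554.
\end{thebibliography}}

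\appendix
\section{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma~\ref{second}]
Suppose that the Hessian at a point has an eigenvalue below $-r^2$, with unit
eigenvector $v$. Adding the Taylor bounds for the steps $\pm rv$ shows that one
of them decreases $f$ by at least $\frac{11}{24}r^4$. We may thus assume that
$\nabla^2f(x)\succeq-r^2I$, and we use the scaling at $(x,r)$.

Suppose next that $\|\gamma\|\ge1/80$. Let $u=\gamma/\|\gamma\|$, $\tau=1/720$
and $p(t)=t\|\gamma\|+t^3S[u]^3/6$. Since $8p(\tau)-p(2\tau)=6\tau\|\gamma\|$
and $p$ is odd, $p(t)\le-\tau/120$ for some $t\in\{\pm\tau,\pm2\tau\}$. The
even terms in the bracket of \eqref{taylor} add at most $3\tau^2=\tau/240$. One
of the four points $x+tBu$ thus serves as $x^+$.

Now let $\|\gamma\|<1/80$ and define
$\hat f(u)=r^{-4}\big(f(x+Bu)+r^2\|Bu\|^2\big)$. Its first three derivatives at
the origin are $\gamma$, $I$ and $S$, and its third derivative is
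$1$-Lipschitz. Starting from $u_0=0$, compute $u_{j+1}=u_j-\nabla\hat f(u_j)$
for $1+\lceil\log_2(1/r)\rceil$ steps, stopping if a step fails to halve
$\|\nabla\hat f\|$. All the computed points have norm at most
$2\|\gamma\|\le1/40$. With $v=u_{j+1}-u_j$ and $\bar u=(u_j+u_{j+1})/2$, we
have
\[
\nabla\hat f(u_{j+1})=\int_0^1\big(\nabla^2\hat f(u_j+tv)-I\big)v\,dt
=S[\bar u,v,\cdot]+e,\qquad\|e\|\le\frac{\|v\|}{3200}.
\]
If the step fails, let $w$ be the unit vector along $\nabla\hat f(u_{j+1})$.
Then $S[\bar u,v,w]>0.45\|v\|\ge18\|\bar u\|\|v\|$, and Lemma~\ref{cubic} with
$\lambda=6$ provides $x^+$.

If no step fails, let $u$ be the last point and let $y=x+Bu$. Since
$\|B^{-1}\|\le\sqrt3/r^2$,
\[
\|\nabla f(y)\|=\|r^4B^{-1}\nabla\hat f(u)-2r^2Bu\|
\le\frac{\sqrt3}{80}r^3+\frac1{20}r^3\le r^3.
\]
If $f(y)>f(x)+r^4/4$, adding \eqref{taylor} for $u$ and $-u$ gives
$f(x-Bu)\le f(x)-r^4/5$. Otherwise, either \eqref{ypoint} holds, or
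$\nabla^2f(y)$ has an eigenvalue below $-r^2$. In the last case, the first
paragraph gives a point with value at most $f(x)-\frac5{24}r^4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{smooth}]
The first claim follows from $F(0)\le0$ and $F\ge-V_J$. Fix a unit direction
$d$, and let $e_\ell$ be the norm of its block corresponding to $z_\ell$. Let
$D_0(\ell)=V_\ell\le CR_\ell^{q+1}$. For $1\le j\le q+1$, let $D_j(\ell)$ be the
supremum of $|\nabla^j\Phi(x)[d]^j|$ over all $x$ and all functions $\Phi$
carried at height $\ell$. Since $\omega\le1$, we have $D_j(0)\le C$.

The $i$-th derivative of $w^Tz-\frac12\langle z\rangle$ has norm at most
$C\langle z\rangle^{1-i}$ for $1\le i\le q+1$. Moreover, $\|z_\ell\|\ge R_\ell$
wherever $\alpha_\ell$ or $\beta_\ell$ is not locally constant. The $i$-th
derivatives along $d$ of these two factors in \eqref{node} are therefore at
most $C(e_\ell/R_\ell)^i$ in modulus. At each point, one of the two factors
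vanishes with all its derivatives. Leibniz's rule then gives
\[
D_j(\ell)\le D_j(\ell-1)
+C\sum_{i=1}^j\Big(\frac{e_\ell}{R_\ell}\Big)^iD_{j-i}(\ell-1)+Ce_\ell^j.
\]
As $R_\ell$ grows geometrically, induction on $j$ yields
\[
D_j(\ell)\le C\Big(1+\sum_{t\le\ell}e_tR_t^{q+1-j}\Big)\le CR_\ell^{q+1-j}
\qquad(1\le j\le q).
\]
For $j=q+1$, use the first of these bounds for $D_q$ and the second for the
lower orders. This gives
\[
D_{q+1}(J)\le C+C\sum_\ell\frac{e_\ell}{R_\ell}
+C\sum_{t<\ell}e_te_\ell\,2^{-(\ell-t)/(q+1)}+C\sum_\ell e_\ell^2\le C,
\]
because $\sum_\ell e_\ell^2\le1$. The other terms of $F$ have derivatives of
orders $2$ to $q+1$ bounded by $C$. Finally, $R_J=N^{1/(q+1)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{helix}]
Write $\xi=(\zeta,t)\in\mathbb{C}\times\R$ and
${\rm e}^{-{\rm i}t}\zeta-1=a_1+{\rm i}a_2$, and let $a=(a_1,a_2)$. Define
$G(\xi)=g(a)$, where
\[
g(a)=\langle a\rangle\ \mbox{ if }q=3,\qquad
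g(a)=\langle a\rangle-c_4\,\psi(2-\|a\|)\,a_1^{q/2-1}a_2\ \mbox{ if $q$ is even.}
\]
If $c_4>0$ is small, the radial derivative of $g$ is at least
$\|a\|/(2\langle a\rangle)$. Hence $G$ is minimized on the helix
$\zeta={\rm e}^{{\rm i}t}$. Since $\|a\|=|\zeta-{\rm e}^{{\rm i}t}|$, each
derivative of $G$ of positive order is bounded. Moreover, $G$ is invariant
under the isometries $(\zeta,t)\mapsto({\rm e}^{{\rm i}\tau}\zeta,t+\tau)$, so
it suffices to consider $\xi=(\zeta,0)$.

On the tangent line $\tau\mapsto(1+{\rm i}\tau,\tau)$, the function
$a_1=\tau^2/2+O(\tau^4)$ is even and $a_2=-\tau^3/3+O(\tau^5)$ is odd. The
coefficient of $\tau^{q+1}$ in $G$ along this line is thus $1/8$ if $q=3$, and
$c_42^{1-q/2}/3$ if $q$ is even. By continuity,
$\nabla^{q+1}G(\xi)[({\rm i}\zeta,1)]^{q+1}\ge c$ for $\zeta$ in a fixed disc
centred at $1$. For such $\zeta$, the step
\[
d=\big(({\rm e}^{{\rm i}\tau}-1)\zeta,\tau\big)=\tau({\rm i}\zeta,1)+O(\tau^2)
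\]
leaves $G$ unchanged. It therefore decreases the Taylor polynomial of degree
$q$ by at least $c\tau^{q+1}-C\tau^{q+2}$. Outside the disc,
$\|\nabla G(\xi)\|\ge c$. In both cases,
$\phi_{G,q}^\delta(\xi)\ge c\delta^{q+1}$ for small $\delta$, uniformly in
$\xi$. The bound extends to $\delta\le1$ because $\phi_{G,q}^\delta$ is
nondecreasing in $\delta$. It remains to move the origin to a point of the
helix and to multiply $G$ by a small constant.
\end{proof}

\end{document}
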